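# Estimation of the surface area of a rough set from a reflected Brownian trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the surface area of a set $S\subset\mathbb R^d$ with no boundary smoothness, from a stationary reflected Brownian motion in $S$ observed continuously on $[0,T]$. The set ranges over the non-tangentially accessible domains of the unit ball, with fixed constants, whose boundary has area at most $Ms^a$ in every ball of radius $s$. The value $a=d-1$ covers Lipschitz domains. When the constants of the class are not too restrictive, no iid sample gives uniform consistency, while for the trajectory there is a threshold at $a=d-2$. If $a\le d-2$, the minimax risk does not tend to zero. If $d-2<a\le d-1$, it has exact order $T^{-a/(2d-4)}$ for $d\ge3$, which is always faster than $T^{-1/2}$, and it lies between $e^{-C\sqrt T}$ and $e^{-c\sqrt T}$ for $d=2$. The estimator uses neither $a$ nor $M$. In dimensions two and three, the same rates hold with an unknown bounded gradient drift.

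## 1 Introduction

The surface area is one of the basic functionals of set estimation. It has been estimated from points drawn inside and outside the set (Cuevas, Fraiman and Rodríguez-Casal (2007), Jiménez and Yukich (2011)) and from inside points alone (Arias-Castro and Rodríguez-Casal (2017)). In home-range studies the data form a trajectory, which Cholaquidis et al. (2016) modelled by a reflected Brownian motion (RBM).

Aaron, Cholaquidis and Fraiman (2020) obtained rates for the surface area in this last model, in any dimension, by combining Crofton's formula with a support estimator. Under two-sided rolling conditions and a further regularity hypothesis, their error is at most of order $(\ln^2T/T)^{1/(2d)}$. A later version of their paper reaches the exponent $1/d$ when lines meet the boundary a bounded number of times.

Their analysis uses the trajectory only as a Hausdorff approximation of $S$, and any such analysis needs a strong shape restriction. Two Lipschitz sets with the same constants can be arbitrarily close while their areas differ by a fixed amount. For the same reason, no iid sample size suffices to estimate the area uniformly over a Lipschitz class.

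Our purpose is to show that a trajectory escapes this obstruction, and to find the obstruction that replaces it. We work with non-tangentially accessible (NTA) domains, whose boundaries need not be locally graphs, and assume that
$$|\partial S\cap\mathcal B(x,s)|_{d-1}\le Ms^a\qquad\text{for all }x\text{ and }s .$$
If the constants of the class are not too restrictive, the area can be estimated uniformly exactly when $a>d-2$. Without drift, the optimal error is then of order $T^{-a/(2d-4)}$ for $d\geq3$, and its logarithm is of order $-\sqrt T$ for $d=2$. So on these classes the area is either estimable faster than $T^{-1/2}$ or not uniformly estimable at all. For Lipschitz bodies in $\mathbb R^3$ the optimal rate is $T^{-1}$, whereas the bounds quoted above give $T^{-1/6}$ and $T^{-1/3}$, up to logarithms, for smooth bodies.

The starting point is the classical fact that the mean boundary local time is proportional to the area (see for instance Grebenkov (2019); Belkin, Narayanan and Niyogi (2013) use heat flow to compute the area of a convex body). Two problems have to be solved. First, the local time refers to the unknown boundary, and we show that it can be computed from the path alone. Second, its time average fluctuates on the scale $T^{-1/2}$. We cancel these fluctuations against occupation times of cubes that the path has shown to lie inside $S$.

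Several ingredients come from earlier work. Iterated correction of a residual is the principle of sequential control variates (Halton (1962), Gobet and Maire (2005)), and our coarse-to-fine schedule is that of full multigrid (Brandt (1977)). Azaïs, Delyon and Portier (2018) obtained rates faster than root-$n$ for integrals along a Markov chain, under smoothness assumptions. Our test for interior cubes is in the spirit of the cone-convex hull of Cholaquidis, Cuevas and Fraiman (2014). The resolution of a reflected path appears in Van Werde and Sanders (2024), who recover a smooth planar boundary to within $e^{-c\sqrt T}$, and in Guillaume (2026), who shows that capacity governs the recovery of homology. These two papers do not treat the area, and we know of no published lower bound for it in this model.

Section 2 fixes the notation, the class of sets and the process. Section 3 recovers the local time. Section 4 explains the estimator and Section 5 lists its steps. The results are stated in Section 6 and proved in the Appendix.

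## 2 Some preliminaries

Let $d\ge2$. We write $\mathring S$ and $\partial S$ for the interior and boundary of $S$, $\mathcal B(x,s)$ for a closed ball, and $B(E,s)=\{x:d(x,E)\le s\}$. The restriction to $\partial S$ of the Hausdorff measure $|\cdot|_{d-1}$ is $\sigma$. We put $\nu(\phi)=\int\phi\,d\nu$ and identify a function $w$ with the measure $w\,dx$.

The half-open dyadic cubes of side $2^{-j}$ form the family $\mathcal D_j$, and $\lambda_Q$ is the uniform probability on a cube $Q$. Put
$$P_j\nu=\sum_{Q\in\mathcal D_j}\nu(Q)\lambda_Q,\qquad g_j=\sum_{k=0}^j2^{k(d-2)} .$$

Let $S$ be compact and equal to the closure of its interior, and let $\kappa\in(0,1)$.

**Definition 1.** $S$ is *$\kappa$-uniform* if any $x,y\in\mathring S$ are joined in $\mathring S$ by a curve of length at most $|x-y|/\kappa$ whose points $z$ satisfy $d(z,\partial S)\ge\kappa\min(|z-x|,|z-y|)$.

**Definition 2.** $S$ satisfies the *$\kappa$-corkscrew condition* if, for all $s\in(0,1]$, the ball $\mathcal B(x,s)$ contains a ball of radius $\kappa s$ included in $S$ whenever $x\in S$, and one included in $S^c$ whenever $x\notin\mathring S$.

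Together these conditions describe the NTA domains of Jerison and Kenig (1982). The second is a scale-invariant weakening of the rolling conditions.

**Definition 3.** For $0\le a\le d-1$, the class $\mathcal S_a(\kappa,M)$ consists of the non-empty sets $S\subset\mathcal B(0,1)$ that satisfy Definitions 1 and 2 and
$$\sigma(\mathcal B(x,s))\le Ms^a\qquad\text{for all }x\in\mathbb R^d,\ s>0. \tag{1}$$

For $a=0$, condition (1) only bounds the total area. For $a=d-1$ we get the chord-arc domains. Up to scaling and the choice of constants, these include all bounded connected Lipschitz domains, and hence all connected sets with inside and outside rolling balls.

Let $\Psi\in C^2(\mathbb R^d)$ satisfy $|\nabla\Psi|\le b$, where $b\ge0$ is known, and let $\rho=e^{2\Psi}/\int_Se^{2\Psi}$. We observe $(X_t)_{0\le t\le T}$, the stationary reversible diffusion on $S$ with invariant density $\rho$ and Dirichlet form
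$$\mathcal E(u)=\tfrac12\int_S|\nabla u|^2\rho,\qquad u\in H^1(\mathring S).$$
This is the RBM with drift $\nabla\Psi$. Both $S$ and $\Psi$ are unknown, and $b=0$ is the case without drift. We write $\mathcal X_t=\{X_r:0\le r\le t\}$.

Constants $c,C>0$ depend only on $d,\kappa,b$. Primed constants may also depend on $a$ and $M$. We have $c\le\rho\le C$ on $\mathcal B(0,2)$. We use four known facts about $S\in\mathcal S_a(\kappa,M)$.

**(F1)** The form $\mathcal E$ is regular on $S$, and every $u\in H^1(\mathring S)$ with $\int_S u\rho=0$ has an extension with $\|\tilde u\|^2_{H^1(\mathbb R^d)}\le C\mathcal E(u)$. This is the extension theorem of Jones (1981) together with the Poincaré inequality for uniform domains (see Gyrya and Saloff-Coste (2011)).

**(F2)** The transition density $p_t$ with respect to $\rho\,dx$ is continuous on $S\times S$ (Gyrya and Saloff-Coste (2011)). It satisfies $p_1\le C$, by (F1) and Davies (1989), Section 2.4. Hence, given the path up to time $t$, the law of the path after time $t+1$ is at most $C$ times the stationary law.

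**(F3)** If $0\le F\le1$, then $\mathbb P\big(|t^{-1}\int_0^tF(X_r)dr-\int_S F\rho|>\epsilon\big)\le2e^{-ct\epsilon^2}$. This follows from the spectral gap given by (F1) and Lezaud (2001).

**(F4)** By Definition 2, $\partial S$ is the measure-theoretic boundary of $S$. So $S$ has finite perimeter, with an outward unit normal $\eta_x$ at $\sigma$-almost every $x$ (Federer (1969), 4.5.6 and 4.5.11). Consequently
$$X_t=X_0+B_t+\int_0^t\nabla\Psi(X_r)dr-K_t,\qquad K_t=\int_0^t\eta_{X_r}dL_r ,$$
where $B$ is a Brownian motion and the local time $L$ is the continuous additive functional with Revuz measure $\frac12\rho\sigma$ (Chen, Fitzsimmons and Williams (1993), Chen (1993)). On $[0,T]$, the law of $(X,L)$ is equivalent to its law for $\Psi=0$ (Fukushima, Oshima and Takeda (2011), Section 6.3).

## 3 The local time formula

The role that Crofton's formula plays in Aaron, Cholaquidis and Fraiman (2020) is played here by the Revuz formula. Consider a measure
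$$\nu=F_1\sigma+F_2\,dx,\qquad F_1,F_2\text{ bounded},\quad F_2=0\text{ outside }S. \tag{2}$$
For a time interval $\Lambda$, define
$$Y_\Lambda(\nu)=\frac1{|\Lambda|}\Big(2\int_\Lambda\frac{F_1}\rho(X_t)\,dL_t+\int_\Lambda\frac{F_2}\rho(X_t)\,dt\Big).$$
Then $\mathbb E\,Y_\Lambda(\nu)=\nu(1)$. For $\nu=\sigma$, this mean is the surface area.

The usual constructions of $L$ involve the distance to $\partial S$. We obtain it instead from the increments that the path makes while it is at the edge of its own past.

**Definition 4.** Let $\Delta=2^{-n}$ and $t_i=i\Delta$. The time $t_i$ is *enclosed* if
$$\mathcal B(X_{t_i},2s)\subset B(\mathcal X_{t_i},\kappa s)$$
for some $s\in[\Delta^{1/3},\Delta^{1/6}]$ of the form $4^{-k}$. Otherwise it is *exposed*. Put
$$K^{(n)}_t=-\sum_{t_i\text{ exposed}}\big(X_{t_{i+1}\wedge t}-X_{t_i\wedge t}\big).$$

**Proposition 1.** *If $S\in\mathcal S_a(\kappa,M)$, then almost surely $K^{(n)}\to K$ uniformly on $[0,T]$.*

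The local time $L$ is the total variation of $K$, and $\eta_{X_t}=dK_t/dL_t$ for $dL$-almost every $t$. Both are therefore given by measurable functions of the path that do not depend on $S$ or $\Psi$.

## 4 The construction of the estimator

Fix a Borel function $f$ with $|f|\le1$, and let $\mu(dx)=f(x,\eta_x)\sigma(dx)$. We estimate $I(f)=\mu(1)$. The area is $I(1)$. For $f(x,\eta)=|\langle\eta,\theta\rangle|$ with $|\theta|=1$, we get the inner integral of Crofton's formula in the direction $\theta$.

If a known function $w$ vanishes outside $S$, then $\int w+Y_\Lambda(\mu-w)$ has mean $I(f)$. Its variance is controlled by the $H^{-1}$ norm of $\mu-w$. We therefore look for a function that is close to $\mu$ in this norm and is certainly supported in $S$. The first half of the trajectory supplies a region where $w$ may live, and an estimate of $\rho$.

### 4.1 Safe cubes

Let $j_0$ be the least integer with $2^{-j_0}\le\kappa/(2\sqrt d)$. Let $3Q$ be the union of a dyadic cube $Q$ and its neighbours.

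**Definition 5.** A cube $Q\in\mathcal D_j$, $j\ge j_0$, is *filled* if $\mathcal X_{T/2}$ meets every cube of $\mathcal D_{j+j_0}$ contained in $3Q$. A dyadic cube is *safe* if it is contained in a filled cube.

Safe cubes lie in $S$. Indeed, if $x\in Q\setminus S$, then $\mathcal B(x,2^{-j})\subset3Q$ contains a ball of radius $\kappa2^{-j}$ in $S^c$. This ball contains a cube of $\mathcal D_{j+j_0}$, so $Q$ is not filled.

For $Q\in\mathcal D_j$, let $l_Q\in\mathbb Z^d$ be a shortest vector such that $Q+2^{-j}l_Q$ is safe, with ties broken lexicographically. The operator
$$\Pi_j\nu=\sum_{Q\in\mathcal D_j}\nu(Q)\,\lambda_{Q+2^{-j}l_Q}$$
moves the mass of each cube to a nearest safe cube.

### 4.2 The invariant density

Let $s_T=2^{-k}$ be the smallest power of two that is at least $T^{-1/(4d+4)}$. For $Q\in\mathcal D_k$, let $x_Q$ be its lower corner and $\tau_Q$ the fraction of $[0,T/2]$ spent in $Q$. Define
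$$\hat\rho(x)=\max_{Q\in\mathcal D_k}\ s_T^{-d}\,\tau_Q\,e^{-2b|x-x_Q|}.$$
The empirical version of a measure (2) is the measure
$$\nu^\Lambda(\phi)=\frac1{|\Lambda|}\Big(2\int_\Lambda\frac{\phi F_1}{\hat\rho}(X_t)\,dL_t+\int_\Lambda\frac{\phi F_2}{\hat\rho}(X_t)\,dt\Big).$$
By Proposition 1, $(\mu-w)^\Lambda$ can be computed from the data.

## 5 The steps of the algorithm

Let $A\ge1$ be a large constant depending only on $d,\kappa,b$, and let $q=2d+3$.

1. Compute $L$ and the normals from Definition 4.

2. Compute $\hat\rho$ and the safe cubes from the path on $[0,T/2]$. If no cube of $\mathcal D_{j_0}$ is filled, return $0$.

3. Put $j_n=\min(j_0+n,J)$ and $n_*=J-j_0+q$, where $J$ is the largest integer such that
$$\sum_{n=1}^{n_*}(1+Ag_{j_n})\le T/2. \tag{3}$$
In $[T/2,T]$, place consecutive intervals $\Lambda_1,\dots,\Lambda_{n_*}$ of lengths $Ag_{j_n}$, each preceded by a gap of length one.

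4. Starting from $w_0=0$, compute
$$w_n=w_{n-1}+\Pi_{j_n}\big[(\mu-w_{n-1})^{\Lambda_n}\big],\qquad n=1,\dots,n_* .$$

5. Return $\hat I_T(f)$, the projection of $\int w_{n_*}$ onto $[-T,T]$.

By (3), $J\asymp\sqrt T$ if $d=2$, while $g_J\asymp2^{J(d-2)}\asymp T$ if $d\ge3$.

## 6 Main results

**Theorem 1.** *Let $d-2<a\le d-1$. For $T\ge C'$, every $S\in\mathcal S_a(\kappa,M)$, every $\Psi\in C^2$ with $|\nabla\Psi|\le b$ and every $|f|\le1$,*
$$\Big(\mathbb E\big|\hat I_T(f)-I(f)\big|^2\Big)^{1/2}\le\begin{cases}e^{-c'\sqrt T},&d=2,\\[2pt] C'\big(T^{-\frac a{2d-4}}+b\,T^{-\frac1{d-2}}\big),&d\ge3.\end{cases}$$

**Theorem 2.** *Let $0\le a\le d-1$ and $\Psi=0$. There are $\kappa_0,M_0>0$, depending only on $d$ and $a$, with the following property. If $\kappa\le\kappa_0$, $M\ge M_0$ and $T\ge C'$, then every measurable function $\tilde I$ of the trajectory satisfies*
$$\sup_{S\in\mathcal S_a(\kappa,M)}\mathbb E\big|\tilde I-|\partial S|_{d-1}\big|\ge\begin{cases}c',&a\le d-2,\\ e^{-C'\sqrt T},&a>0,\ d=2,\\ c'\,T^{-\frac a{2d-4}},&a>d-2,\ d\ge3.\end{cases}$$
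*For $a=d-1$, the bound already holds over a family of uniformly Lipschitz sets. If $\tilde I$ is instead a function of an iid uniform sample of any finite size, the supremum is at least $c'$ for every $a$.*

When $d=3$ we have $a\le2$, so the drift term in Theorem 1 does not affect the rate. This gives the following statement.

**Corollary 1.** *Let $\kappa\le\kappa_0$ and $M\ge M_0$. Let $\mathcal R_T$ be the minimax mean absolute error for the area, over $S\in\mathcal S_a(\kappa,M)$ and $\Psi\in C^2$ with $|\nabla\Psi|\le b$.*

1. *$\mathcal R_T\to0$ if and only if $a>d-2$.*
2. *If $d\ge3$ and $a>d-2$, and either $b=0$ or $d=3$, then $\mathcal R_T\asymp T^{-a/(2d-4)}$.*
3. *If $d=2$ and $a>0$, then $\ln(1/\mathcal R_T)\asymp\sqrt T$.*

**Remark 1.** The upper bound uses the whole time-ordered path. We do not determine the constant in the planar exponent, or the exact rate with an unknown drift when $d\ge4$. Theorem 1 applies to smooth sets, but we claim no optimality over smoother subclasses.

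## 7 Appendix

### 7.1 Proof of Proposition 1

By (F4) we may take $\Psi=0$. Almost surely, for large $n$, the oscillation of $B$ on every $[t_i,t_{i+1}]$ with $t_i\le T$ is at most $\Delta^{1/3}$.

Suppose that $X$ meets $\partial S$ in such an interval, first at $x'$. Until then $X$ moves as $B$, so $|x'-X_{t_i}|\le\Delta^{1/3}$. For each $s$ in Definition 4, $\mathcal B(x',s)$ contains a ball $\mathcal B(z,\kappa s)\subset S^c$. Its centre lies in $\mathcal B(X_{t_i},2s)$ and not in $B(\mathcal X_{t_i},\kappa s)$, so $t_i$ is exposed. Hence, for large $n$,
$$K^{(n)}_t-K_t=-\int_0^tH^{(n)}_r\,dB_r, \tag{4}$$
where $H^{(n)}$ is the indicator of the union of the intervals $(t_i,t_{i+1}]$ with $t_i$ exposed. This process is predictable.

Next, $\sigma(\mathcal B(x,s))\ge cs^{d-1}$ for $x\in\partial S$ and $s\le1$, because the parallel segments joining the two corkscrew balls all cross $\partial S$. A packing argument then shows that $B(\partial S,s)$ has volume at most $C's$.

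Let $t_i\ge\Delta^{1/6}$. The reversed path $(X_{t_i-t})_{t\le t_i}$ is a stationary RBM. Except with probability $C'\Delta^{1/6}$, it starts at distance more than $4\Delta^{1/6}$ from $\partial S$. It is then a Brownian motion until it leaves the ball of that radius. By Markov's inequality, it leaves before time $t_i$ except with probability $16\Delta^{1/6}$.

Consider a Brownian motion started at $x$, between its exit times from $\mathcal B(x,s)$ and $\mathcal B(x,4s)$. This piece passes within $\kappa s$ of every point of $\mathcal B(x,2s)$ with conditional probability $p=p(d,\kappa)>0$, by the support theorem, scaling and rotation invariance. Definition 4 provides at least $n/12-1$ consecutive pieces of this kind. Thus
$$\mathbb P(t_i\text{ exposed})\le C'\Delta^{1/6}+(1-p)^{n/12-1}.$$
So $\mathbb E\int_0^TH^{(n)}_rdr$ decreases geometrically in $n$. Doob's inequality and the Borel–Cantelli lemma show that (4) tends to zero uniformly. ∎

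### 7.2 Proof of Theorem 1

**Sketch of the proof.** We follow the residual $R_n=\mu-w_n$ in the $H^{-1}$ norm. A block of length $Ag_j$ reduces it by a fixed factor, down to the energy that $\sigma$ carries below the scale $2^{-j}$. That energy is at most of order $2^{-j(a-d+2)}$. For $d\ge3$, the last blocks have length of order $T$, and they estimate the remaining mass with a further gain of $T^{-1/2}$.

#### 7.2.1 The energy norm

Let $\mathcal F$ denote the Fourier transform. The norm dual to that of $H^1(\mathbb R^d)$ is
$$\|\nu\|_*^2=(2\pi)^{-d}\int\frac{|\mathcal F\nu(\xi)|^2}{1+|\xi|^2}\,d\xi .$$
By duality,
$$\|\chi\nu\|_*\le C(\|\chi\|_\infty+\operatorname{Lip}\chi)\|\nu\|_*,\qquad |\nu(1)|\le C\|\nu\|_*\ \text{ if $\nu$ is carried by }S. \tag{5}$$
Duality and the Poincaré inequality on cubes give, for $v\in L^2$,
$$\|(1-P_j)v\|_*\le C2^{-j}\|v\|_2. \tag{6}$$

At level $j$, let $\mathbb T_j$ be the torus $\mathbb R^d/(2\pi2^j\mathbb Z^d)$. On it put $W(\xi)=(1+|\xi|^2)^{-1}$, where $|\xi|$ is the distance to the origin in the torus. Put also $e_\xi=\sum_{Q\in\mathcal D_j}e^{-i\langle\xi,x_Q\rangle}\mathbf 1_Q$, where $x_Q$ is the lower corner of $Q$.

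**Lemma 1.** *For every finite complex measure $\nu$ with compact support,*
$$\|P_j\nu\|_*^2\asymp\int_{\mathbb T_j}|\nu(e_\xi)|^2W(\xi)\,d\xi,\qquad 2^{-j}\|P_j\nu\|_2\le C\|P_j\nu\|_* .$$
*Moreover $\int_{\mathbb T_j} W\le Cg_j$, $W*W\le Cg_jW$ on $\mathbb T_j$, and $\|\lambda_Q\|_*^2\le Cg_j$ for $Q\in\mathcal D_j$.*

*Proof.* We have $\mathcal F(P_j\nu)(\xi)=\nu(e_\xi)\,\mathcal F\lambda_{Q_0}(\xi)$, with $Q_0=[0,2^{-j})^d$, and the first factor is periodic. For $\xi\in[-\pi2^j,\pi2^j]^d$, the numbers $|\mathcal F\lambda_{Q_0}(\xi+2\pi2^jl)|^2$, $l\in\mathbb Z^d$, add up to one. The number with $l=0$ is at least $(2/\pi)^{2d}$, and $|\xi+2\pi2^jl|\ge|\xi|$. This proves the equivalence.

The second bound follows from $W\ge c2^{-2j}$ and Parseval's identity. Summing over dyadic shells gives $\int W\le Cg_j$, and hence the bound for $\lambda_Q$. Finally, the triangle inequality gives
$$W(\xi)W(\xi'-\xi)\le2W(\xi')\big(W(\xi)+W(\xi'-\xi)\big),$$
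which we integrate in $\xi$. ∎

**Lemma 2.** *Let $\varepsilon_j=C'2^{-j(a-d+2)/2}$ with $C'$ large enough. If $\nu=F\sigma$ with $F$ complex and $|F|\le1$, then*
$$\|\nu\|_*\le\varepsilon_0,\qquad\|(1-P_j)\nu\|_*\le\varepsilon_j,\qquad 2^{j(d-2)}\sum_{Q\in\mathcal D_j}\Big(\sigma(Q)^2+\frac{\|\mathbf 1_Q\nu\|_*^2}{g_j}\Big)\le\varepsilon_j^2 .$$

*Proof.* Since $P_{k+1}-P_k=(1-P_k)P_{k+1}$, (6) and (1) give
$$\|(P_{k+1}-P_k)\nu\|_*^2\le C2^{k(d-2)}\sum_{Q\in\mathcal D_{k+1}}|\nu(Q)|^2\le C'2^{-k(a-d+2)}\sigma(|F|).$$
Now $a>d-2$, and $P_k\nu\to\nu$ weakly. Summing the norms over $k\ge j$ gives
$$\|(1-P_j)\nu\|_*^2\le C'2^{-j(a-d+2)}\sigma(|F|).$$
This proves the second claim, and the first follows by taking $j=0$. Applying the last display to $\mathbf 1_Q\nu$ and using Lemma 1,
$$\|\mathbf 1_Q\nu\|_*^2\le Cg_j\sigma(Q)^2+C'2^{-j(a-d+2)}\sigma(Q)\le C'g_j2^{-ja}\sigma(Q).$$
Summing over $Q$ gives the third claim. ∎

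#### 7.2.2 Probabilistic lemmas

**Lemma 3.** *Let $\nu$ be a possibly complex measure of the form (2), determined by the path up to one unit of time before $\Lambda$. Conditionally on that part of the path,*
$$\mathbb E\,|Y_\Lambda(\nu)-\nu(1)|^2\le C\|\nu\|_*^2/|\Lambda| .$$

*Proof.* By (F2), it suffices to treat a fixed real $\nu$ under the stationary law. Let $\tau=|\Lambda|$. Let $u_k$, $k\ge1$, be the non-constant orthonormal eigenfunctions of $\mathcal E$, with eigenvalues $\beta_k>0$. They are continuous by (F2). Kac's moment formula and Mercer's expansion give
$$\operatorname{Var}\big(\tau Y_\Lambda(\nu)\big)=2\int_0^\tau(\tau-t)\iint(p_t-1)\,d\nu\,d\nu\,dt\le2\tau\sum_{k\ge1}\frac{\nu(u_k)^2}{\beta_k}.$$
The last sum is the supremum of $\nu(u)^2$ over finite combinations $u$ of the $u_k$ with $\mathcal E(u)=1$.

Extend such a $u$ by (F1), and approximate the extension in $H^1(\mathbb R^d)$ by smooth functions. A subsequence converges to $u$ quasi-everywhere on $S$, hence $|\nu|$-almost everywhere. It is Cauchy in $L^1(|\nu|)$, since $|\nu|$ has finite norm by Lemma 2. Therefore $|\nu(u)|\le C\|\nu\|_*$. The same computation for $|\nu|$ justifies the absolute convergence in Kac's formula. ∎

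**Lemma 4.** *If $Q\in\mathcal D_j$ and $Q\subset S$, then $\mathbb P(\mathcal X_t\cap Q=\emptyset)\le2e^{-ct/g_j}$.*

*Proof.* If the path avoids $Q$ during $\Lambda$, then $Y_\Lambda(\lambda_Q)=0$. By Lemmas 1 and 3, this has conditional probability at most $1/2$ when $|\Lambda|=Cg_j$ with $C$ large. Apply this to $\lfloor t/(1+Cg_j)\rfloor$ intervals separated by unit gaps. ∎

**Lemma 5.** *For large $T$ there is an event $\Omega_0$, determined by the path on $[0,T/2]$ and with $\mathbb P(\Omega_0^c)\le Ce^{-c\sqrt T}$, such that:*

1. *On $\Omega_0$, some cube of $\mathcal D_{j_0}$ is filled, and $\psi=1-\rho/\hat\rho$ extends from $S$ to $\mathbb R^d$ with $\|\psi\|_\infty\le Cs_T$ and $\operatorname{Lip}\psi\le Cb$.*
2. *If $A$ is large enough, then $\mathbb E[|l_Q|^{d+3};\Omega_0]\le C$ for all $j_0\le j\le J$ and all $Q\in\mathcal D_j$ that meet $S$. This $C$ does not depend on $A$.*

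*Proof.* By Definition 2, for $x\in S$ and $i\ge j_0$ there is $Q'\in\mathcal D_i$ with $3Q'\subset S\cap\mathcal B(x,C2^{-i})$. By Lemma 4,
$$\mathbb P(Q'\text{ is not filled})\le Ce^{-cT/g_i}. \tag{7}$$
Let $\Omega_0$ be the event that some cube of $\mathcal D_{j_0}$ is filled and that every $\tau_Q$ is within $s_T^{d+1}$ of its mean. The bound on $\mathbb P(\Omega_0^c)$ follows from (7) and (F3).

On $\Omega_0$, every cube satisfies $s_T^{-d}\tau_Q\le\rho(x_Q)e^{Cs_T}$. Also $\rho(x_Q)e^{-2b|x-x_Q|}\le\rho(x)$, so $\hat\rho\le\rho e^{Cs_T}$. For $x\in S$, a cube contained in $S\cap\mathcal B(x,Cs_T)$ gives $\hat\rho(x)\ge\rho(x)e^{-Cs_T}$. Both $\ln\rho$ and $\ln\hat\rho$ are $2b$-Lipschitz. This proves the bounds for $\psi$ on $S$, and a truncated McShane extension preserves them.

For the second claim, (3) implies $T\ge A(J-i)g_i$ for $j_0\le i\le J$. So (7) gives
$$\mathbb P\big(|l_Q|>C2^{j-i};\Omega_0\big)\le Ce^{-cA(j-i)},\qquad j_0\le i\le j .$$
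Moreover $|l_Q|\le C2^{j-j_0}$ on $\Omega_0$. It suffices to take $A$ with $e^{-cA}\le2^{-d-4}$. ∎

#### 7.2.3 Decay of the residual

From now on all expectations are restricted to $\Omega_0$. Put $r_n=(\mathbb E\|R_n\|_*^2)^{1/2}$. At step $n$ we abbreviate $j=j_n$, $P=P_j$, $\Pi=\Pi_j$, $\Lambda=\Lambda_n$, $w=w_{n-1}$ and $R=R_{n-1}$.

By induction, $w$ is constant on the cubes of $\mathcal D_j$ and vanishes outside the safe ones. So $R$ has the form (2), $Pw=w$, and $\Pi w^\Lambda=Pw^\Lambda$. Let $\zeta=(1-\psi)R-R^\Lambda$. Since $R^\Lambda(\phi)=Y_\Lambda((1-\psi)\phi R)$, Lemma 3 and (5) give
$$\mathbb E\big(|\zeta(\phi)|^2\mid\text{past}\big)\le C\|\phi R\|_*^2/|\Lambda| \tag{8}$$
for bounded $\phi$ determined by the past. Here the past is the path up to one unit of time before $\Lambda$.

Step 4 of the algorithm now reads
$$R_n=\psi R_{n-1}+D_n,\qquad D_n=\underbrace{(1-P)\big((1-\psi)\mu+\psi w\big)}_{D^{(1)}}+\underbrace{P\zeta}_{D^{(2)}}+\underbrace{(P-\Pi)\mu^\Lambda}_{D^{(3)}}. \tag{9}$$
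We have $PR=R-(1-P)\mu$ and $w=P\mu-PR$. Hence Lemmas 1 and 2 give
$$\|PR\|_*+2^{-j}\|w\|_2\le C(\|R\|_*+\varepsilon_j). \tag{10}$$

**Lemma 6.** *If $A$ and $T$ are large enough, then $r_n\le C\varepsilon_{j_n}$ for all $n\le n_*$.*

*Proof.* We bound the three terms of (9), with constants that do not depend on $A$.

*First term.* By Lemma 2, (6) and (10),
$$\|D^{(1)}\|_*\le C\varepsilon_j+Cs_T\|R\|_* .$$

*Second term.* We have $(1-P)(e_\xi R)=(1-P)(e_\xi\mu)$ and $e_\xi e_{\xi'}=e_{\xi+\xi'}$. So Lemmas 1 and 2 give
$$\|e_\xi R\|_*^2\le C\int_{\mathbb T_j}|R(e_{\xi'})|^2\,W(\xi'-\xi)\,d\xi'+2\varepsilon_j^2 .$$
Apply Lemma 1 to $P\zeta$, then (8) with $\phi=e_\xi$, and then $W*W\le Cg_jW$. We obtain
$$\mathbb E\big(\|D^{(2)}\|_*^2\mid\text{past}\big)\le\frac C{|\Lambda|}\int_{\mathbb T_j}\|e_\xi R\|_*^2\,W(\xi)\,d\xi\le\frac CA\big(\|PR\|_*^2+\varepsilon_j^2\big).$$

*Third term.* For $l\ne0$, let $v_l=\sum_{Q:\,l_Q=l}\mu^\Lambda(Q)\lambda_Q$. Then $D^{(3)}=\sum_{l\neq0}\big(v_l-v_l(\cdot-2^{-j}l)\big)$, and the $l$th term has norm at most $2^{-j}|l|\,\|v_l\|_2$. Since $\sum_{l\ne0}|l|^{-d-1}<\infty$, the Cauchy–Schwarz inequality gives
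$$\|D^{(3)}\|_*^2\le C2^{j(d-2)}\sum_Q|l_Q|^{d+3}\mu^\Lambda(Q)^2 .$$
The vectors $l_Q$ are determined by the past. By Lemma 3 and (5),
$$\mathbb E\big(\mu^\Lambda(Q)^2\mid\text{past}\big)\le C\sigma(Q)^2+C\|\mathbf 1_Q\mu\|_*^2/g_j .$$
Lemmas 2 and 5 now give $\mathbb E\|D^{(3)}\|_*^2\le C\varepsilon_j^2$.

Together with (10), these bounds show that
$$(\mathbb E\|D_n\|_*^2)^{1/2}\le C\varepsilon_{j_n}+C(A^{-1/2}+s_T)\,r_{n-1}.$$
By (5), multiplication by $\psi$ has norm at most $C$, and multiplication by $\psi^2$ has norm at most $Cs_T$. For $n\ge2$ we write $R_n=\psi^2R_{n-2}+\psi D_{n-1}+D_n$. Taking $A$ and $T$ large, we get
$$r_n\le C\varepsilon_{j_n}+\tfrac18(r_{n-1}+r_{n-2}).$$
Also $r_0+r_1\le C\varepsilon_{j_0}$. Since $a\le d-1$, we have $\varepsilon_{j-1}\le\sqrt2\,\varepsilon_j$. As $(\sqrt2+2)/8<1/2$, the lemma follows by induction. ∎

#### 7.2.4 End of the proof

Let $T\ge M$. The final projection cannot increase the error, and $\Omega_0^c$ contributes at most $CT^2e^{-c\sqrt T}$ to the mean squared error. It remains to bound $R_{n_*}(1)=I(f)-\int w_{n_*}$ on $\Omega_0$.

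If $d=2$, then (5) and Lemma 6 bound its root mean square by $C'2^{-Ja/2}$. Since $J\asymp\sqrt T$, the theorem follows.

Let $d\ge3$ and $h=2^{-J}\asymp T^{-1/(d-2)}$. Note that $T^{-1/2}\varepsilon_J\le C'h^{a/2}$. Iterating (9),
$$R_{n_*}(1)=R_{n_*-q}(\psi^q)+\sum_{k=0}^{q-1}D_{n_*-k}(\psi^k).$$
By (5) and Lemma 6, the first term has root mean square at most $Cs_T^{q-1}\varepsilon_J\le CT^{-1/2}\varepsilon_J$.

In each remaining term, $j_n=j_{n-1}=J$ and $|\Lambda_n|\asymp T$. The function $\chi=\psi^k$ is bounded by $C$ and is $Cb$-Lipschitz, so $|\chi-P\chi|\le Cbh$. We again treat the three parts of $D_n$.

First,
$$D^{(1)}(\chi)=\mu\big((1-\psi)(\chi-P\chi)\big)+\int(\psi-P\psi)(\chi-P\chi)\,w .$$
Its absolute value is at most $C'bh(1+h\|w\|_2)$. By (10) and Lemma 6, its root mean square is at most $C'bh$.

Second, $D^{(2)}(\chi)=\zeta(P\chi)$. By (5), Lemma 2 and (10),
$$\|(P\chi)R\|_*\le\|\chi R\|_*+\|(P\chi-\chi)\mu\|_*+\|(P\chi-\chi)w\|_2\le C(\|R\|_*+\varepsilon_J).$$
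By (8), the root mean square of $D^{(2)}(\chi)$ is at most $CT^{-1/2}\varepsilon_J$.

Third, $|D^{(3)}(\chi)|\le Cbh\sum_Q|l_Q|\,Y_\Lambda(\mathbf 1_Q\sigma)$. Expand the square of this sum, whose terms are non-negative. By (F2) and Lemma 5, its mean is at most
$$C\sum_{Q,Q'}\mathbb E\big[|l_Q||l_{Q'}|\big]\ \mathbb E_\rho\big[Y_\Lambda(\mathbf 1_Q\sigma)Y_\Lambda(\mathbf 1_{Q'}\sigma)\big]\le C\,\mathbb E_\rho Y_\Lambda(\sigma)^2\le C',$$
where $\mathbb E_\rho$ is the unrestricted stationary expectation.

The root mean square of $R_{n_*}(1)$ is therefore at most $C'(h^{a/2}+bh)$. ∎

### 7.3 Proof of Theorem 2

We place small wrinkles on the boundary independently, as is done with dents for the volume in Arias-Castro, Pateiro-López and Rodríguez-Casal (2019). Each wrinkle carries an area of order $h^a$ within a diameter of order $h$. The path gives no information about the wrinkles that it does not approach.

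For $a\le d-2$ we have $\mathcal S_{d-2}(\kappa,M)\subset\mathcal S_a(\kappa,M)$, so we may assume that $a\ge d-2$. In this section, constants depend only on $d$ and $a$.

#### 7.3.1 Wrinkled sets

Let $m=d-1$ and write points as $(y,z)\in\mathbb R^m\times\mathbb R$. Fix a smooth convex body $S_0\subset\mathcal B(0,1/2)\cap\{z\le0\}$ whose boundary contains the disc $\{|y|\le1/4,\ z=0\}$. For small $h$, let $y_1,\dots,y_N$ be the points of norm at most $1/8$ in
$$3h^{a/m}\mathbb Z^m\quad\text{if }a>d-2,\qquad\qquad\{0\}\times3h\mathbb Z^{d-2}\quad\text{if }a=d-2 .$$
Then $N\asymp h^{-a}$, and a ball of radius $s\ge h$ contains at most $C(s/h)^a$ of these points.

Take a smooth function $0\le\varphi\le1$, equal to one on $[0,1]^m$ and supported in $(-1,2)^m$. Let $n=\lceil h^{2(a-m)}\rceil$, and let $y^{(1)}$ be the first coordinate of $y$. For $\omega\in\{0,1\}^N$ and a small constant $\delta>0$, put
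$$V(y)=\varphi(y)\sum_{k=1}^n2^{-k}\sin\big(2\pi2^ky^{(1)}\big),\qquad G_\omega(y)=\delta h\sum_{i=1}^N\omega_iV\Big(\frac{y-y_i}h\Big).$$
The $N$ terms have disjoint supports. Let $S_\omega$ be obtained from $S_0$ by replacing the flat disc with the graph of $G_\omega$.

**Lemma 7.** *For suitable $\delta,\kappa_0,M_0$ and all small $h$, every $S_\omega$ belongs to $\mathcal S_a(\kappa_0,M_0)$, and*
$$|\partial S_\omega|_{d-1}=|\partial S_0|_{d-1}+\alpha\sum_i\omega_i,\qquad\alpha\asymp h^a .$$
*If $a=m$, these sets are uniformly Lipschitz.*

*Proof. The area.* Let $Z(t)=\sum_{k=1}^n\cos(2\pi2^kt)$. Then $|\nabla V(y)|=2\pi\varphi(y)|Z(y^{(1)})|+O(1)$. Moreover $\int_0^1|Z|\asymp\sqrt n$, because the $L^1$ and $L^2$ norms of lacunary sums are equivalent (Zygmund (1959), Chapter V, Section 8). Each wrinkle adds the area
$$\alpha=h^m\int\big(\sqrt{1+\delta^2|\nabla V|^2}-1\big).$$
If $a<m$, then $n\to\infty$ as $h\to0$, and $\alpha\asymp h^m\sqrt n\asymp h^a$. If $a=m$, then $n=1$, so $\alpha=ch^m$ and $|\nabla G_\omega|\le C$.

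*Condition (1).* It suffices to consider $s\le1$. For $s\ge h$, we have $\sigma(\mathcal B(x,s))\le Cs^m+C\alpha(s/h)^a\le Cs^a$.

For smaller radii, take an interval of length $\ell$. The terms of $Z$ with $2^{-k}\le\ell$ are orthogonal over a common period of length at most $\ell$. There are at most $\min(n,\log_2(2+1/\ell))$ other terms. So for $s\le h$,
$$\sigma(\mathcal B(x,s))\le Cs^m\big(\sqrt n+\min(n,\log_2(2+h/s))\big)\le Cs^a .$$

*Definitions 1 and 2.* Write $G_\omega=\sum_kG_k$, grouping the terms by frequency. Then $\|G_k\|_\infty\le\delta h2^{-k}$ and $\|\nabla^2G_k\|_\infty\le C\delta2^k/h$. On a ball of radius $s$, linearize the terms with $h2^{-k}\ge s$ and discard the others. This shows that $G_\omega$ is within $C\delta s$ of an affine function there.

Hence there is $r_0>0$, independent of $h$ and $\omega$, with the following property. For $x\in\partial S_\omega$ and $s\le r_0$, some slab of width $C\delta s$ through $x$ leaves two caps of $\mathcal B(x,s)$, one in $\mathring S_\omega$ and the other in $S_\omega^c$. For small $\delta$ this gives Definition 2.

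This property also says that $S_\omega$ is a Reifenberg flat domain. When the flatness constant is small enough, such a domain satisfies the condition of Definition 1, with a fixed constant, for all pairs of points at distance at most $cr_0$ (Kenig and Toro (1997); Lemenant, Milakis and Spinolo (2014)). For a more distant pair, first join each point in this way to a point at depth at least $cr_0$ in $S_0$. Then join these two points by a segment. It stays at depth at least $cr_0-Ch$ in $S_\omega$, since $S_0$ is convex. ∎

#### 7.3.2 Unvisited wrinkles

Let $E_i=\mathcal B((y_i,0),Ch)$, with $C$ so large that this ball contains the $i$th wrinkle. Let $\mathcal U=\{i:\mathcal X_T\cap E_i=\emptyset\}$. Let $\mathbb P_\omega$ be the law of the path in $S_\omega$, and let $\mathbb Q_\omega$ be $\mathbb P_\omega$ multiplied by the volume of $S_\omega$. These volumes lie between $c$ and $C$.

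**Lemma 8.** *If $\omega$ and $\omega'$ agree outside $U\subset\{1,\dots,N\}$, then $\mathbb Q_\omega=\mathbb Q_{\omega'}$ on $\{\mathcal U\supset U\}$. Moreover, for small $h$,*
$$\mathbb P_\omega(i\in\mathcal U)\ge p:=\begin{cases}\frac12e^{-CTh^{d-2}},&d\ge3,\\ \frac12e^{-CT/\ln(1/h)},&d=2.\end{cases}$$
*If $a=d-2$, then also $\mathbb P_\omega(\#\mathcal U=N)\ge\frac12e^{-CT/\ln(1/h)}$.*

*Proof.* Let $E$ be closed. The process killed on hitting $E$ is associated with the closure of the Dirichlet integral on the Lipschitz functions with compact support in $S_\omega\setminus E$ (Fukushima, Oshima and Takeda (2011), Section 4.4). It therefore depends only on $S_\omega\setminus E$. Under $\mathbb Q_\omega$ the initial measure is Lebesgue measure. Taking $E=\bigcup_{i\in U}E_i$ proves the first claim.

Let $0\le u\le1$ be Lipschitz and vanish near $E$. Suppose that $\|u\|^2\ge1/2$ in $L^2(\rho\,dx)$. Jensen's inequality for the spectral measure of the killed semigroup gives
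$$\mathbb P_\omega(\mathcal X_T\cap E=\emptyset)\ge\mathbb E_\omega\big[u(X_0)u(X_T);\ \mathcal X_T\cap E=\emptyset\big]\ge\tfrac12e^{-2T\mathcal E(u)} .$$
For $E=E_i$ and $d\ge3$, a linear cutoff at scale $h$ has $\mathcal E(u)\le Ch^{d-2}$.

In the other two cases, $E$ lies within $Ch$ of an affine subspace of codimension two. Let $u$ increase logarithmically from $0$ to $1$ as the distance to this subspace goes from $2Ch$ to $\sqrt h$. Then $\mathcal E(u)\le C/\ln(1/h)$. ∎

#### 7.3.3 End of the proof

Suppose that $a>d-2$, and draw $\omega$ uniformly. By Lemma 8, the restriction of $\mathbb Q_\omega$ to $\{\mathcal U=U\}$ does not depend on $(\omega_i)_{i\in U}$. We average over these coordinates first. For every real $t$, symmetry and Khintchine's inequality give
$$\mathbb E\Big|t-\alpha\sum_{i\in U}\omega_i\Big|\ge c\alpha\sqrt{\#U}\ge c\alpha N^{-1/2}\,\#U .$$
Summing over $U$, we obtain
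$$2^{-N}\sum_\omega\mathbb E_\omega\big|\tilde I-|\partial S_\omega|_{d-1}\big|\ge c\alpha N^{-1/2}\,2^{-N}\sum_\omega\mathbb E_\omega\#\mathcal U\ge c\alpha\sqrt N\,p\ge ch^{a/2}p .$$
Take $h=T^{-1/(d-2)}$ if $d\ge3$, and $h=e^{-\sqrt T}$ if $d=2$. This gives the two bounds for $a>d-2$.

For the remaining claims, compare $S_0$ with the set $S_1$ that has all $N$ wrinkles. Their areas differ by $N\alpha\ge c$.

If $a=d-2$, take $h=e^{-T}$. By Lemma 8, $\mathbb Q_0$ and $\mathbb Q_1$ coincide on the event $\{\#\mathcal U=N\}$, which has mass at least $c$. The sum of the two risks is then at least $c$.

Finally, for every $a$ the symmetric difference of $S_0$ and $S_1$ has volume at most $Ch$. The laws of $k$ iid uniform points on the two sets are thus within $Ckh$ in total variation. Letting $h\to0$ gives the claim on iid samples. ∎
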